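\documentclass[11pt]{article}
\usepackage{mathpazo}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=0.95in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\setlist[enumerate]{label={\rm(\roman*)},itemsep=2pt}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\CC}{\mathbb C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cP}{\mathcal P}
\newcommand{\ii}{\mathrm i}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\Npr}{N_{\mathrm{pr}}}
\newcommand{\Nad}{N_{\mathrm{ad}}}
\newcommand{\BN}{Bo\c{t}--Nguyen}
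\allowdisplaybreaks

\begin{document}

\title{\textsf{\BN\ Acceleration, Error Bounds,\\
and the Price of Prescribed Coefficients}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The iterations of Krasnoselskii--Mann, Halpern, and \BN\ use coefficients that
are fixed in advance. We determine, up to a factor of $33$, what any such
iteration can guarantee for nonexpansive operators under any family of concave
error bounds. The number of steps required is a sum of suprema of condition
numbers; for adaptive iterations, it is the supremum of the sums. It follows that
one prescribed iteration can reduce the residual by a factor $\varepsilon$ in
$O(\kappa h(\kappa)\ln(1/\varepsilon))$ steps, for every condition number
$\kappa$, if and only if $\int_1^\infty dt/(th(t))$ is finite. A prescribed
restart of the \BN\ acceleration achieves this in every normed space, and it
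retains weak convergence and the $o(1/n)$ rate in Hilbert space. We also prove a
sharp inequality between the worst-case constant of an iteration and its linear
rates, and we obtain the same integral test for smooth convex minimization.
\end{abstract}

\section{Introduction}

Our standing assumption is that
\begin{equation}
\boxed{\ \text{$X$ is a real normed space and $T\colon X\to X$ is nonexpansive
with $\Fix T\neq\varnothing$.}\ }
\end{equation}
We measure progress by the residual and by the distance to the solution set,
\begin{equation}
r(x):=\|x-Tx\|\quad\text{and}\quad d(x):=\inf_{\bar x\in\Fix T}\|x-\bar x\|.
\end{equation}
In Hilbert space, momentum improves the $o(1/\sqrt n)$ residual of the
Krasnoselskii--Mann iteration as follows.

\begin{fact}[\BN\ acceleration]
\label{f:BN}
{\rm\cite[Theorems~3.4 and 3.5]{BN}}
Suppose that $X$ is a Hilbert space, that $\alpha>2$, and that for $n\geq1$
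\begin{equation}
\label{e:BN}
x_{n+1}=x_n+\frac{\alpha}{2(n+\alpha)}(Tx_n-x_n)
+\frac{n}{n+\alpha}(Tx_n-Tx_{n-1}).
\end{equation}
Then $r(x_n)$ and $\|x_{n+1}-x_n\|$ are $o(1/n)$, and $(x_n)_{n\in\NN}$ has a
weak limit in $\Fix T$.
\end{fact}

Bauschke and Gao \cite{BG} discovered that, for linear $T$ and $x_1=x_0$, the
iterates of \eqref{e:BN} are weighted means of $x_0,Tx_0,T^2x_0,\ldots$, with
weights related to the beta-binomial distribution. Their description also exposes
a weakness. For almost every rotation of the plane, \eqref{e:BN} fails to
converge linearly (see Remark~\ref{r:BNslow}), although the Krasnoselskii--Mann
iteration does.

Suppose more generally that $T$ satisfies an error bound $d\leq\kappa r$. To
reduce the residual by the factor $e^{-L}$, the Krasnoselskii--Mann iteration may
need of the order of $\kappa^2L$ steps. Restarted methods need only $O(\kappa L)$
steps, provided that they know $\kappa$ or monitor their own progress; see, e.g.,
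\cite{AHLL,LY}. We ask how much of this can be achieved by an iteration that, like
\eqref{e:BN}, does neither. Our \textbf{main results} are the following.

\begin{itemize}
\item[\bf R1] We find the \emph{complexity of an arbitrary family of error bounds
and target accuracies}, up to absolute constants, both for prescribed and for
adaptive coefficients. The two formulas differ by interchanging a sum and a
supremum (see Theorems~\ref{t:pr} and~\ref{t:ad}).
\item[\bf R2] An \emph{integral test} decides which losses over $\kappa L$ are
possible with prescribed coefficients: a factor $\ln^2\kappa$ is possible, and a
factor $\ln\kappa$ is not. Every possible loss is attained by a restarted \BN\
iteration that keeps all conclusions of Fact~\ref{f:BN} (see
Theorems~\ref{t:test} and~\ref{t:keep}).
\item[\bf R3] A sharp \emph{conservation law} ties the constant in a worst-case
$O(1/n)$ bound to the linear rates of the same iteration (see
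Theorem~\ref{t:law}).
\item[\bf R4] The integral test also governs \emph{accelerated gradient methods}
that do not know the condition number (see Theorem~\ref{t:convex}).
\end{itemize}

The lower bounds for prescribed coefficients come from the weighted means of the
linear case, and they use only plane rotations. The upper bounds in \textbf{R1}
and \textbf{R2} hold for nonlinear operators and all norms. In this sense, the
linear case studied in \cite{BG} already contains the full difficulty of the
problem.

Section~\ref{s:tasks} fixes the model. Sections~\ref{s:blocks}
and~\ref{s:rot} supply the tools for the upper and the lower bounds. We prove
\textbf{R1}, \textbf{R2}, and \textbf{R3} in Sections~\ref{s:main},
\ref{s:universal}, and~\ref{s:law}. Section~\ref{s:beyond} contains \textbf{R4}
and two open questions. For unexplained terminology we refer to \cite{BC}; the
words ``increasing'' and ``decreasing'' are meant in the wide sense.

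\section{Methods, Error Bounds, and Tasks}
\label{s:tasks}

\begin{definition}[prescribed and adaptive methods]
A \emph{method} generates, from $x_0\in X$, the iterates
\begin{equation}
\label{e:method}
x_{n+1}:=x_0-\sum_{k=0}^n a_{n,k}(x_k-Tx_k),\quad\text{where $a_{n,k}\in\RR$.}
\end{equation}
It is \emph{prescribed} if $a_{n,k}$ depends only on $n$ and $k$. In an
\emph{adaptive} method, $a_{n,k}$ may also depend on the norm and on
$x_0,Tx_0,\ldots,x_n,Tx_n$.
\end{definition}

Signs and memory are unrestricted, so relaxation, anchoring, and momentum are all
covered. Let $\cP_n$ be the set of real polynomials $p$ with $\deg p\leq n$ and
$p(1)=1$. By induction, each prescribed method has polynomials $p_n\in\cP_n$ such
that
\begin{equation}
\label{e:poly}
x_n=p_n(T)x_0=\sum_{k=0}^n c_{n,k}T^kx_0\quad\text{whenever $T$ is linear.}
\end{equation}
We shall impose error bounds only on the bounded set
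\begin{equation}
\Omega(x_0):=\big\{x\in X \;\big|\; r(x)\leq r(x_0)\text{ and }
(\forall\bar x\in\Fix T)\ \|x-\bar x\|\leq\|x_0-\bar x\|\big\}.
\end{equation}
Observe that $x\in\Omega(x_0)$ implies $\Omega(x)\subseteq\Omega(x_0)$ and
$d(x)\leq d(x_0)$.

\begin{definition}[task]
A \emph{task} is a triple $\tau=(\varphi,\varepsilon,L)$, where $\varepsilon>0$,
$L\in\{1,2,\ldots\}$, and $\varphi\colon\left]0,e^L\varepsilon\right]\to\RR$ is
increasing, while $\varphi(t)/t$ is decreasing and at least $1$. An
\emph{instance} of $\tau$ is a triple $(X,T,x_0)$ such that
\begin{equation}
r(x_0)\leq e^L\varepsilon\quad\text{and}\quad
(\forall x\in\Omega(x_0)\smallsetminus\Fix T)\quad d(x)\leq\varphi(r(x)).
\end{equation}
A method \emph{solves $\tau$ in $n$ steps} if $r(x_n)\leq\varepsilon$ for every
instance of $\tau$. The \emph{condition numbers} of $\tau$ are
\begin{equation}
\kappa_i(\tau):=\frac{\varphi(e^i\varepsilon)}{e^i\varepsilon}
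\quad\text{if $1\leq i\leq L$,}\qquad \kappa_i(\tau):=0\quad\text{if $i>L$.}
\end{equation}
They satisfy $\kappa_1(\tau)\geq\cdots\geq\kappa_L(\tau)\geq1$.
\end{definition}

\begin{example}
\label{ex:tasks}
Every increasing concave $\varphi$ with $\varphi(t)\geq t$ is allowed. The linear
error bound $\varphi(t)=\kappa t$ gives $\sum_i\kappa_i(\tau)=\kappa L$. For the
H\"older error bound $\varphi(t)=ct^\gamma$, with fixed $0\leq\gamma<1$, this sum
is of order $c\varepsilon^{\gamma-1}$. When $\gamma=0$, the error bound merely
says that $d(x_0)\leq c$.
\end{example}

A user who does not know which error bound holds wants one run of one method to
solve many tasks. This leads to the central notion of the paper.

\begin{definition}[complexity]
Let $\cF$ be a nonempty family of tasks. Then $\Npr(\cF)$ is the least $n$ for
which a single prescribed method solves every $\tau\in\cF$ in $n$ steps, and it
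is $+\infty$ if there is no such $n$. The number $\Nad(\cF)$ is defined in the
same way with adaptive methods.
\end{definition}

\section{Beta-Binomial Blocks}
\label{s:blocks}

In this section we take $\alpha=4$ and start \eqref{e:BN} already at $n=0$, where
the momentum term vanishes. With $\lambda_n:=2/(n+4)$, this reads
\begin{equation}
\label{e:block}
\boxed{\ x_1:=\tfrac12(x_0+Tx_0),\qquad
x_{n+1}:=x_n+\lambda_n(Tx_n-x_n)+(1-2\lambda_n)(Tx_n-Tx_{n-1}).\ }
\end{equation}
By the recursion in \cite[Proposition~3.9]{BG}, the weights \eqref{e:poly} of this
method are exactly the beta-binomial weights with $\beta=2$. We need nonlinear
counterparts of their positivity and of their small variation. The rate below is
obtained by adapting the argument of Sabach and Shtern \cite{SS}; for the relation
between momentum and anchoring, see \cite{BCF}.

\begin{lemma}[block estimates]
\label{l:block}
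The sequence \eqref{e:block} has the following properties.
\begin{enumerate}
\item\label{l:b1} $x_n\in\Omega(x_0)$ and $\|x_{n+1}-x_n\|\leq r(x_0)$ for every
$n\in\NN$.
\item\label{l:b2} $r(x_n)\leq 12\,d(x_0)/(n+4)$ for every $n\in\NN$.
\item\label{l:b3} Suppose that $X$ is a Hilbert space. Let $\bar x\in\Fix T$,
$\ell\geq1$, and $\eta>0$. Set $D:=\|x_0-\bar x\|$ and
$E:=D^2-\|x_\ell-\bar x\|^2$. Then
$\ell\, r(x_\ell)\leq 48\big(2\eta D+\sqrt{12E/\eta}\,\big)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix $\bar x\in\Fix T$, and set $D:=\|x_0-\bar x\|$. We first show that
\begin{equation}
\label{e:mann}
x_{n+1}=(1-\lambda_n)Tx_n+\lambda_nz_n,\quad\text{where}\quad
z_n:=\frac{1}{n+3}\Big(3x_0+\sum_{k=0}^{n-1}Tx_k\Big).
\end{equation}
This holds for $n=0$. Let $n\geq1$, and suppose that
$(n+3)x_n=(n+1)Tx_{n-1}+2z_{n-1}$. Then \eqref{e:block} gives
\[
(n+4)x_{n+1}-(n+2)Tx_n=(n+2)x_n-nTx_{n-1}
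=\frac{2Tx_{n-1}+2(n+2)z_{n-1}}{n+3}=2z_n,
\]
which proves \eqref{e:mann}. Since only convex combinations occur in
\eqref{e:mann}, all points $x_n,Tx_n,z_n$ lie in the closed ball with center
$\bar x$ and radius $D$. In particular, $s_n:=\|Tx_n-z_n\|\leq2D$.

\ref{l:b1}: Put $v_n:=x_{n+1}-x_n$, $w_n:=Tx_n-x_{n+1}$, and
$\sigma_n:=\|v_n\|+\|w_n\|$. Then $r(x_n)\leq\sigma_n$ and $\sigma_0=r(x_0)$. For
$n\geq1$, the vector $\Delta_n:=Tx_n-Tx_{n-1}$ satisfies
$\|\Delta_n\|\leq\|v_{n-1}\|$ and $v_n+w_n=Tx_n-x_n=\Delta_n+w_{n-1}$. Thus
\eqref{e:block} becomes
\begin{equation}
\label{e:vw}
v_n=(1-\lambda_n)\Delta_n+\lambda_nw_{n-1},\qquad
w_n=\lambda_n\Delta_n+(1-\lambda_n)w_{n-1}.
\end{equation}
Taking norms and adding, we get $\sigma_n\leq\sigma_{n-1}$. Hence $r(x_n)$ and
$\|v_n\|$ are at most $r(x_0)$, and \ref{l:b1} follows.

\ref{l:b2}: By \eqref{e:mann}, $\|w_n\|=2s_n/(n+4)$. The first identity in
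\eqref{e:vw} therefore yields
\[
(n+3)(n+4)\|v_n\|\leq(n+2)(n+3)\|v_{n-1}\|+4s_{n-1}.
\]
We sum these inequalities, use $12\|v_0\|=6s_0$, and add the term for $w_n$. The
result is
\begin{equation}
\label{e:sigma}
(n+3)(n+4)\sigma_n\leq6s_0+4\sum_{k=0}^{n-1}s_k+2(n+3)s_n\leq12(n+2)D.
\end{equation}
Now take the infimum over $\bar x\in\Fix T$.

\ref{l:b3}: Set $S:=\sum_{n=0}^{\ell-1}s_n$. Sum the first inequality in
\eqref{e:sigma} over $n<\ell$, and use $\sigma_n\geq r(x_\ell)$. This gives
$\ell^3r(x_\ell)/3\leq10\ell S+2(\ell+2)S\leq16\ell S$, and so
\begin{equation}
\label{e:S}
\ell\,r(x_\ell)\leq48S/\ell.
\end{equation}
Let $E_n:=D^2-\|x_n-\bar x\|^2$. Expanding the square in \eqref{e:mann}, we find
$E_{n+1}\geq(1-\lambda_n)E_n+\lambda_n(1-\lambda_n)s_n^2$. Because
$1-\lambda_n\geq1/2$, this implies
\[
(n+3)(n+4)E_{n+1}\geq(n+2)(n+3)E_n+(n+3)s_n^2.
\]
Hence $\sum_{n<\ell}(n+3)s_n^2\leq(\ell+2)(\ell+3)E\leq12\ell^2E$. The indices
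with $n+3\leq\eta\ell$ contribute at most $2\eta\ell D$ to $S$. By
Cauchy--Schwarz, the others contribute at most $\ell\sqrt{12E/\eta}$. Inserting
these bounds into \eqref{e:S} finishes the proof.
\end{proof}

\begin{definition}[block]
For $\kappa\geq1$, a \emph{block with parameter $\kappa$} consists of
$\lfloor33\kappa\rfloor$ steps of \eqref{e:block}. A \emph{restarted \BN\
iteration} runs a list of blocks, each starting at the last iterate of its
predecessor. Its iterates are numbered consecutively.
\end{definition}

If the list is fixed in advance, then this is a prescribed method. By
Lemma~\ref{l:block}\ref{l:b1}, all iterates that follow a restart point $x$ lie in
$\Omega(x)$, so a block with an unsuitable parameter never undoes earlier
progress. Since $12e<33$, a block with parameter $\kappa$ maps $x$ to a point
$x^+$ with
\begin{equation}
\label{e:gain}
r(x^+)\leq\min\Big\{r(x),\frac{d(x)}{e\kappa}\Big\}.
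\end{equation}

\section{Weighted Means and Plane Rotations}
\label{s:rot}

Identify the Euclidean plane with $\CC$. The \emph{rotation} by
$\zeta=e^{\ii\theta}\neq1$ is the operator $Tx=\zeta x$. By \eqref{e:poly}, every
prescribed method satisfies
\begin{equation}
\label{e:rot}
d(x)=\frac{r(x)}{|1-\zeta|}\quad\text{and}\quad r(x_n)=|p_n(\zeta)|\,r(x_0).
\end{equation}
We therefore need to know how small $p_n$ can be on several arcs at once. The
following classical consequence of Jensen's formula gives the answer; we include
its proof.

\begin{lemma}[logarithmic integral]
\label{l:log}
Let $P$ be a polynomial with $\deg P\leq n$ and $P(0)=1$, and let $0<a<1$. Then
\begin{equation}
\label{e:log}
\frac1\pi\int_a^1\frac{-\ln|P(s)|}{s\sqrt{(s-a)(1-s)}}\,ds\leq n\,\psi(a),
\quad\text{where}\quad
\psi(a):=\frac1{\sqrt a}\ln\frac{1+\sqrt a}{1-\sqrt a}
=\sum_{k=0}^\infty\frac{2a^k}{2k+1}.
\end{equation}
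\end{lemma}
\begin{proof}
Set $b:=1/a$ and $\rho:=(b-1)/4$. Let $\nu$ be the image of the normalized arc
length on the unit circle under the map
$\zeta\mapsto u:=(b+1)/2+\rho(\zeta+\zeta^{-1})$. Thus
$d\nu=du/\big(\pi\sqrt{(u-1)(b-u)}\big)$ on $[1,b]$. Given $w\in\CC$, choose
$\omega$ with $|\omega|\geq1$ and $w=(b+1)/2+\rho(\omega+\omega^{-1})$. Then
$u-w=\rho\zeta^{-1}(\zeta-\omega)(\zeta-\omega^{-1})$, and Jensen's formula shows
that
\[
\int\ln|u-w|\,d\nu(u)=\ln\rho+\ln|\omega|\geq\ln\rho.
\]
For $w=0$ we have $|\omega|=(1+\sqrt a)/(1-\sqrt a)$. Since $u^nP(1/u)$ is monic
of degree $n$, we may write $P(1/u)=\prod_{j=1}^n\big((u-w_j)/u\big)$. Therefore
\[
\int-\ln|P(1/u)|\,d\nu(u)\leq n\ln\frac{1+\sqrt a}{1-\sqrt a}.
\]
The substitution $u=1/s$ turns $d\nu$ into
$\sqrt a\,ds/\big(\pi s\sqrt{(s-a)(1-s)}\big)$, which gives \eqref{e:log}.
\end{proof}

\begin{proposition}[the costs of different scales add]
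\label{p:add}
Let $\kappa_1\geq\cdots\geq\kappa_m\geq1$, and let $P$ be a polynomial with
$\deg P\leq n$ and $P(0)=1$. Suppose that $|P|\leq e^{-2i}$ on
$[1/(4\kappa_i^2),1]$ for every $i\in\{1,\ldots,m\}$. Then
$n\geq\kappa_1+\cdots+\kappa_m$.
\end{proposition}
\begin{proof}
Set $a_i:=1/(4\kappa_i^2)$, so that $a_1\leq\cdots\leq a_m\leq1/4$. On $[a_1,1]$
we have $-\ln|P|\geq2\sum_i\mathbf 1_{[a_i,1]}$. Apply Lemma~\ref{l:log} with
$a=a_1$, and use $s-a\leq s$ and $\psi(a_1)\leq\psi(1/4)=2\ln3$. We obtain
\[
2n\ln3\geq\frac2\pi\sum_{i=1}^m\int_{a_i}^1\frac{ds}{s^{3/2}\sqrt{1-s}}
=\frac4\pi\sum_{i=1}^m\sqrt{4\kappa_i^2-1}
\geq\frac{4\sqrt3}{\pi}\sum_{i=1}^m\kappa_i.
\]
It remains to note that $4\sqrt3/\pi>2.2>2\ln3$.
\end{proof}

If $p\in\cP_n$, then $|p(e^{\ii\theta})|^2$ is a polynomial in $\cos\theta$ of
degree at most $n$. Hence
\begin{equation}
\label{e:P}
|p(e^{\ii\theta})|^2=P(s),\quad\text{where }
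s=\sin^2(\theta/2)=\tfrac14|1-e^{\ii\theta}|^2,\ \deg P\leq n,\text{ and }P(0)=1.
\end{equation}
Proposition~\ref{p:add} thus has the following consequence.

\begin{corollary}
\label{c:add}
Let $\kappa_1\geq\cdots\geq\kappa_m\geq1$ and $p\in\cP_n$. Suppose that, for every
$i$, we have $|p(\zeta)|\leq e^{-i}$ whenever $|\zeta|=1$ and
$|1-\zeta|\geq1/\kappa_i$. Then $n\geq\kappa_1+\cdots+\kappa_m$.
\end{corollary}

\section{The Complexity of a Family of Tasks}
\label{s:main}

\subsection*{Prescribed Coefficients}

\begin{theorem}[sum of suprema]
\label{t:pr}
For every nonempty family $\cF$ of tasks,
\begin{equation}
\sum_{i\geq1}\sup_{\tau\in\cF}\kappa_i(\tau)\;\leq\;\Npr(\cF)\;\leq\;
33\sum_{i\geq1}\sup_{\tau\in\cF}\kappa_i(\tau).
\end{equation}
The lower bound holds even if only plane rotations are admitted as instances. The
upper bound is achieved by a restarted \BN\ iteration.
\end{theorem}
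\begin{proof}
Set $K_i:=\sup_{\tau\in\cF}\kappa_i(\tau)$. This sequence is decreasing, and its
nonzero terms are at least $1$.

\emph{Lower bound.} Suppose that a prescribed method solves all tasks in $\cF$ in
$n$ steps. Let $\tau=(\varphi,\varepsilon,L)\in\cF$ and $1\leq i\leq L$. Take a
rotation with $|1-\zeta|\geq1/\kappa_i(\tau)$, and take $x_0$ with
$r(x_0)=e^i\varepsilon$. Because $\varphi(t)/t$ is decreasing, every nonzero
$x\in\Omega(x_0)$ satisfies $d(x)\leq\kappa_i(\tau)r(x)\leq\varphi(r(x))$. So we
have an instance of $\tau$, and \eqref{e:rot} yields $|p_n(\zeta)|\leq e^{-i}$.

Now vary $\tau$ and use continuity. If $K_i>0$, then $|p_n(\zeta)|\leq e^{-i}$
whenever $|\zeta|=1$ and $|1-\zeta|\geq1/K_i$. As $p_n(1)=1$, this forces
$K_1<+\infty$. Corollary~\ref{c:add} gives $n\geq K_1+\cdots+K_m$ for every $m$
with $K_m>0$.

\emph{Upper bound.} We may assume that $\sum_iK_i<+\infty$, so there is a largest
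$m$ with $K_m>0$. Run the blocks with parameters $K_m,K_{m-1},\ldots,K_1$ in this
order. This takes at most $33\sum_iK_i$ steps. Consider an instance of
$\tau=(\varphi,\varepsilon,L)\in\cF$; note that $L\leq m$. Let $y_i$ be the point
at which the block with parameter $K_i$ starts, and let $y_0$ be the final
iterate. All these points lie in $\Omega(x_0)$, so $r(y_L)\leq e^L\varepsilon$. If
$1\leq i\leq L$ and $r(y_i)\leq e^i\varepsilon$, then
$d(y_i)\leq\varphi(e^i\varepsilon)\leq K_ie^i\varepsilon$, and \eqref{e:gain}
gives $r(y_{i-1})\leq e^{i-1}\varepsilon$. By induction,
$r(y_0)\leq\varepsilon$.
\end{proof}

\begin{remark}[random and parallel methods]
The lower bound uses only \eqref{e:poly}. It therefore also applies to $n$ rounds
of arbitrarily many parallel evaluations of $T$, combined with prescribed
coefficients. It applies as well to the expected residual when the coefficients
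are random but independent of the instance, because then $\mathbb Ep_n\in\cP_n$
and $|\mathbb Ep_n(\zeta)|\leq\mathbb E|p_n(\zeta)|$.
\end{remark}

\subsection*{Adaptive Coefficients}

\begin{theorem}[supremum of sums]
\label{t:ad}
For every nonempty family $\cF$ of tasks,
\begin{equation}
\frac1{14}\sup_{\tau\in\cF}\sum_{i\geq1}\kappa_i(\tau)\;\leq\;\Nad(\cF)\;\leq\;
360\sup_{\tau\in\cF}\sum_{i\geq1}\kappa_i(\tau).
\end{equation}
The upper bound is achieved by one method, which does not depend on $\cF$.
\end{theorem}
\begin{proof}
Fix $\tau=(\varphi,\varepsilon,L)\in\cF$, and write $\kappa_i:=\kappa_i(\tau)$ and
$t_i:=e^i\varepsilon$.

\textbf{Step 1:} The upper bound.\\
Run blocks, beginning with parameter $1$. Call a block from $x$ to $x^+$
\emph{successful} if $r(x^+)\leq r(x)/e$. Keep the parameter after a success, and
double it otherwise. Say that the block has \emph{level} $i\in\{1,\ldots,L\}$ if
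$t_{i-1}<r(x)\leq t_i$. In that case $d(x)\leq\kappa_it_i\leq e\kappa_ir(x)$, so
by \eqref{e:gain} the block succeeds if its parameter is at least $e\kappa_i$.

Levels never go up, and $\kappa_L\leq\cdots\leq\kappa_1$. Hence every block of
level $i$ has parameter less than $2e\kappa_i$. There is at most one successful
block of each level. The unsuccessful blocks of all levels have distinct
parameters, which are powers of $2$ below $e\kappa_1$. Thus, after at most
\[
33\Big(2e\sum_i\kappa_i+2e\kappa_1\Big)\leq360\sum_i\kappa_i
\]
steps, we reach a restart point with residual at most $\varepsilon$. All later
iterates inherit this bound.

For the lower bound, assume that some adaptive method solves $\tau$ in $n$ steps.

\textbf{Step 2:} We have $n\ln3\geq L$.\\
Let $X=\ell^1(\NN)$, let $R$ be the right shift, and set $T:=(R-\mathrm{Id})/2$.
Then $r(x)=\|3x-Rx\|/2\geq\|x\|=d(x)$. Let $x_0$ be the positive multiple of
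$(3^{-k})_{k\in\NN}$ with norm $t_L$. The vector $x_0-Tx_0$ is supported on the
coordinate $0$ and has norm $t_L$, so we have an instance of $\tau$. By
\eqref{e:method} and induction, $x_n$ agrees with $x_0$ in all coordinates
$k\geq n$. Hence $\varepsilon\geq r(x_n)\geq\|x_n\|\geq3^{-n}e^L\varepsilon$.

\textbf{Step 3:} A nonlinear operator.\\
Set $\kappa_1':=\kappa_1$ and $\kappa_i':=\kappa_i-\kappa_{i-1}/e$ for
$2\leq i\leq L$. For such $i$ we have
$t_i\kappa_i'=\varphi(t_i)-\varphi(t_{i-1})$. Therefore
$0\leq\kappa_i'\leq\kappa_i$ and $\sum_{j\leq i}t_j\kappa_j'=\varphi(t_i)$ for all
$i\leq L$. Put $m_i:=\lfloor\kappa_i'/4\rfloor$ and $q:=\sum_im_i$, so that
\begin{equation}
\label{e:q}
q+L\geq\frac{1-1/e}{4}\sum_i\kappa_i.
\end{equation}
We shall prove that $n\geq q$, and we may assume that $q\geq1$. Let
$b_0\geq\cdots\geq b_{q-1}$ be the list that contains each $t_i$ exactly $m_i$
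times. On $X=\RR^q$ with the $\ell^1$ norm, write
$\hat y_k:=\min\{\max\{y_k,0\},b_k\}$ and define
\[
(Ty)_0:=0,\qquad (Ty)_k:=\frac{b_k}{b_{k-1}}\,\hat y_{k-1}\quad(1\leq k<q),
\qquad x_0:=(b_0,\ldots,b_{q-1}).
\]
Then $T$ is nonexpansive, $\Fix T=\{0\}$, and $r(x_0)=b_0\leq t_L$. If $y\in X$
and $u:=y-Ty$, then induction on $k$ shows that
\begin{equation}
\label{e:hat}
\hat y_k\leq\sum_{j=0}^k\frac{b_k}{b_j}|u_j|\leq r(y).
\end{equation}

\textbf{Step 4:} This triple $(X,T,x_0)$ is an instance of $\tau$.\\
Let $y\in X$ satisfy $0<\rho:=r(y)\leq b_0$, and let $i\geq1$ be minimal with
$\rho\leq t_i$. If $i=1$, then no $b_k$ is smaller than $t_i$. If $i\geq2$, then
\[
\sum_{k:\,b_k<t_i}\hat y_k\leq\sum_{j<i}m_jt_j\leq\tfrac14\varphi(t_{i-1})
\leq\tfrac14\varphi(\rho).
\]
Each value $t_l$ with $l\geq i$ occurs at most $\kappa_i/4$ times in the list.
Thus \eqref{e:hat} yields
\[
\sum_{k:\,b_k\geq t_i}\hat y_k
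\leq\sum_j|u_j|\sum_{k\geq j:\,b_k\geq t_i}\frac{b_k}{b_j}
\leq\rho\,\frac{\kappa_i}4\sum_{l=0}^\infty e^{-l}
\leq\tfrac12\kappa_i\rho\leq\tfrac12\varphi(\rho).
\]
Finally, $b_0=t_l$ for some $l$ with $m_l\geq1$, and so
$\varphi(\rho)/\rho\geq\kappa_l\geq4$. Altogether,
$d(y)=\|y\|\leq\rho+\sum_k\hat y_k\leq\varphi(\rho)$.

\textbf{Step 5:} Conclusion.\\
If $y$ agrees with $x_0$ in all coordinates $k\geq j$, then $y-Ty$ vanishes in all
coordinates $k\geq j+1$. As in Step~2, $x_n$ therefore agrees with $x_0$ in all
coordinates $k\geq n$. If $n<q$, then \eqref{e:hat} with $k=q-1$ gives
$r(x_n)\geq b_{q-1}>\varepsilon$, a contradiction. Hence $n\geq q$. Together with
Step~2 and \eqref{e:q}, this shows that
$(1+\ln3)n\geq\frac14(1-1/e)\sum_i\kappa_i$, and so
$n\geq\frac1{14}\sum_i\kappa_i$.
\end{proof}

\begin{remark}[connections to earlier work]
For a single task the two formulas coincide, and several special cases are known.
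The order $d(x_0)/\varepsilon$ without an error bound is attained in
\cite{SS,Lieder}, with lower bounds in \cite{CC,PR}. The order $\kappa L$ is
established for sharp primal-dual problems in \cite{AHLL}. Halpern's iteration is
restarted in \cite{Dia,LY}, and under H\"older-type growth in \cite{PR}; see
\cite{TAT} for recent parameter-free methods for contractions. The doubling rule
of Step~1 is a standard device, and operators that reveal one coordinate per step
are the standard source of lower bounds \cite{Nes}. What is added here is the
treatment of arbitrary $\varphi$ and, above all, of arbitrary families, for which
the two formulas differ.
\end{remark}

\section{One Iteration for All Condition Numbers}
\label{s:universal}

For $\kappa\geq1$, we say that $(X,T,x_0)$ is \emph{$\kappa$-conditioned} if
$d\leq\kappa r$ on $\Omega(x_0)$.

\begin{definition}[overhead]
A method has \emph{overhead $H(\kappa,L)$} on a class of triples $(X,T,x_0)$ if
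there is a constant $K>0$ such that
\begin{equation}
n\geq K\kappa L\,H(\kappa,L)\quad\Rightarrow\quad r(x_n)\leq e^{-L}r(x_0)
\end{equation}
for all $\kappa\geq1$, all $L\in\{1,2,\ldots\}$, and all $\kappa$-conditioned
members of the class.
\end{definition}

The adaptive method of Theorem~\ref{t:ad} has overhead $1$. From now on,
\begin{equation}
\label{e:h}
\boxed{\ h\colon[1,+\infty[\;\to[1,+\infty[\ \text{ is increasing.}\ }
\end{equation}

\begin{theorem}[integral test]
\label{t:test}
The following are equivalent.
\begin{enumerate}
\item\label{t:1} $\displaystyle\int_1^\infty\frac{dt}{t\,h(t)}<+\infty$.
\item\label{t:2} Some restarted \BN\ iteration with a prescribed list of blocks
has overhead $h(\min\{\kappa,L\})$ on the class of all triples $(X,T,x_0)$.
\item\label{t:3} Some prescribed method has overhead $h(\kappa)$ on plane
rotations.
\item\label{t:4} Some prescribed method has overhead $h(L)$ on plane rotations.
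\end{enumerate}
\end{theorem}
\begin{proof}
Since $h$ is increasing, \ref{t:1} is equivalent to the finiteness of either of
\[
S_1:=\sum_{i\geq1}\frac1{i\,h(i)}\quad\text{and}\quad
S_2:=\sum_{j\geq0}\frac1{h(2^j)}.
\]

\ref{t:1}$\Rightarrow$\ref{t:2}: We run epochs $k=0,1,2,\ldots$, where epoch $k$
consists of
\begin{enumerate}[(a)]
\item $\lfloor2^{k-j}/h(2^j)\rfloor$ blocks with parameter $2^{j+1}$, for each
$j\in\{0,\ldots,k\}$;
\item one block with parameter $2^k/(i\,h(i))$, for each $i\geq1$ with
$i\,h(i)\leq2^k$;
\item one final block with parameter $2^k$.
\end{enumerate}
Epoch $k$ has at most $\Lambda2^k$ steps, where $\Lambda:=33(2S_2+S_1+1)$. It
therefore ends at an index
\begin{equation}
\label{e:nk}
n_k\leq\Lambda(2^{k+1}-1).
\end{equation}
Let $\kappa\geq1$ and $L\in\{1,2,\ldots\}$. If $2^k\geq\kappa Lh(\kappa)$, then
(a) contains at least $L$ blocks with parameter at least $\kappa$; to see this,
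take $j$ with $2^j\leq\kappa<2^{j+1}$. If $2^k\geq\kappa Lh(L)$, then the blocks
in (b) with $i\leq L$ have parameter at least $\kappa$. On a $\kappa$-conditioned
triple, each such block divides the residual by at least $e$, and no block
increases it; see \eqref{e:gain}. Take the least $k\geq0$ with
$2^k\geq\kappa Lh(\min\{\kappa,L\})$. Then $r(x_n)\leq e^{-L}r(x_0)$ for all
$n\geq n_k$. By \eqref{e:nk}, \ref{t:2} holds with $K=4\Lambda$.

\ref{t:2}$\Rightarrow$\ref{t:3} and \ref{t:2}$\Rightarrow$\ref{t:4}: These follow
from \eqref{e:h}.

\ref{t:3}$\Rightarrow$\ref{t:1}: Fix $J\in\NN$, let $n$ be large, and set
$L_j:=\lfloor n/(K2^jh(2^j))\rfloor$ for $0\leq j\leq J$. For $1\leq i\leq L_0$,
put $\kappa_i:=\max\{2^j\mid j\leq J,\ L_j\geq i\}$. By \ref{t:3} and
\eqref{e:rot}, Corollary~\ref{c:add} applies to $p_n$ and these numbers. Since
$2\kappa_i\geq\sum_{j:\,L_j\geq i}2^j$, we get
\[
\sum_{j=0}^J2^jL_j\leq2\sum_i\kappa_i\leq2n.
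\]
Divide by $n$, and let first $n$ and then $J$ tend to infinity. This gives
$S_2\leq2K$.

\ref{t:4}$\Rightarrow$\ref{t:1}: Fix $m\geq1$ and $n\geq Kmh(m)$.
Corollary~\ref{c:add} applies to $p_n$ and $\kappa_i:=n/(Kih(i))$, where
$1\leq i\leq m$. Hence $\sum_{i\leq m}1/(ih(i))\leq K$, and so $S_1\leq K$.
\end{proof}

\begin{example}
With $h(t)=(1+\ln t)^2$, one fixed sequence of restart times gives
\begin{equation}
r(x_n)\leq\exp\Big(1-\frac{n}{K\kappa(1+\ln\kappa)^2}\Big)\,r(x_0)
\end{equation}
for all $n$, all $\kappa\geq1$, and all $\kappa$-conditioned triples. The same
sequence has overhead $(1+\ln L)^2$. No prescribed method has overhead
$1+\ln\kappa$ or $1+\ln L$. In particular, none matches the $O(\kappa L)$ steps of
adaptive restarting.
\end{example}

These linear rates come at no cost in the order of the sublinear ones.

\begin{theorem}[further guarantees of the same iteration]
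\label{t:keep}
Let $(x_n)_{n\in\NN}$ be generated by the epochs {\rm(a)--(c)}, where $h$
satisfies Theorem~\ref{t:test}\ref{t:1}. Then the following hold.
\begin{enumerate}
\item\label{k:1} $r(x_n)\leq2\Lambda\,d(x_0)/n$ for every $n\geq1$.
\item\label{k:2} If $d\leq c\,r^\gamma$ on $\Omega(x_0)$, where $c>0$ and
$0<\gamma<1$, then $r(x_n)=O(n^{-1/(1-\gamma)})$. If $X$ is also complete, then
$(x_n)_{n\in\NN}$ converges strongly to a fixed point.
\item\label{k:3} If $X$ is a Hilbert space, then $r(x_n)$ and $\|x_{n+1}-x_n\|$
are $o(1/n)$, and $(x_n)_{n\in\NN}$ has a weak limit in $\Fix T$.
\item\label{k:4} If $X$ is a Hilbert space and $T$ is linear, then
$x_n\to P_{\Fix T}x_0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Set $\rho_k:=r(x_{n_k})$. Lemma~\ref{l:block}\ref{l:b1} and \eqref{e:nk} show that
\begin{equation}
\label{e:epoch}
n_k\leq n<n_{k+1}\quad\Rightarrow\quad
\max\{r(x_n),\|x_{n+1}-x_n\|\}\leq\rho_k\ \text{ and }\ n\leq4\Lambda2^k.
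\end{equation}
In particular, the path traveled during epoch $k+1$ has length at most
$2\Lambda2^k\rho_k$.

\ref{k:1}: Applying \eqref{e:gain} to block (c) gives $\rho_k\leq d(x_0)/(e2^k)$.
In view of \eqref{e:epoch}, this settles the case $n\geq n_0$. For
$n<n_0\leq\Lambda$, use $r(x_n)\leq r(x_0)\leq2d(x_0)$.

\ref{k:2}: Block (c) now gives $\rho_k\leq c\rho_{k-1}^\gamma/2^k$. The numbers
$u_k:=2^{k/(1-\gamma)}\rho_k$ thus satisfy
$u_k\leq c\,2^{\gamma/(1-\gamma)}u_{k-1}^\gamma$, so they are bounded. The rate
follows from \eqref{e:epoch}. Moreover, $\sum_k2^k\rho_k<+\infty$. Hence
$(x_n)_{n\in\NN}$ is a Cauchy sequence, and any limit has residual $0$.

\ref{k:3}: Fix $\bar x\in\Fix T$. The distances from the restart points to
$\bar x$ decrease, and so they converge. Consequently, the quantity $E$ of
Lemma~\ref{l:block}\ref{l:b3}, taken for block (c) of epoch $k$, tends to $0$ as
$k\to\infty$. That lemma gives
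$\varlimsup_k33\cdot2^k\rho_k\leq96\eta\|x_0-\bar x\|$ for every $\eta>0$. Thus
$2^k\rho_k\to0$, and \eqref{e:epoch} yields both rates.

The sequence $(x_{n_k})_{k\in\NN}$ is Fej\'er monotone with respect to $\Fix T$,
and its weak cluster points are fixed points by the demiclosedness principle. It
therefore converges weakly to a fixed point; see
\cite[Corollary~4.28 and Theorem~5.5]{BC}. Since the path lengths of the epochs
tend to $0$, the whole sequence has the same weak limit.

\ref{k:4}: By \eqref{e:mann}, the weights $c_{n,k}$ in \eqref{e:poly} are
nonnegative, and each row sums to $1$. Apply \ref{k:1} to the right shift on
$\ell^1(\NN)$ with $x_0=(1,0,0,\ldots)$. This gives
$c_{n,0}+\sum_k|c_{n,k+1}-c_{n,k}|\leq2\Lambda/n$, and hence also
$\max_kc_{n,k}\to0$. By \cite[Theorem~2.10]{BG}, weighted means with these
properties converge strongly to $P_{\Fix T}x_0$.
\end{proof}

By Theorem~\ref{t:pr} and Example~\ref{ex:tasks}, the exponents in \ref{k:1} and
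\ref{k:2} cannot be improved as worst-case bounds.

\begin{remark}[connections to works by Luby, Sinclair and Zuckerman, by Fercoq
and Qu, and by Ingham]
\label{r:Luby}
Sharing the running time among dyadic restart lengths is an idea of Luby,
Sinclair and Zuckerman \cite{LSZ}. Fercoq and Qu \cite{FQ} used such a schedule
for accelerated coordinate descent, with an overhead of order $\ln(\kappa L)$ in
our notation; see also the grid search in \cite{RA}. That overhead is unbounded in
$L$, so it does not give a linear rate. Theorem~\ref{t:test} identifies all
attainable overheads that depend on only one of the two variables, and its
necessity part covers all prescribed methods, whether they restart or not.
Condition~\ref{t:1} there is Ingham's condition \cite{Ingham} on the decay of
Fourier transforms of compactly supported functions. The list (b) imitates the
classical construction of such functions by repeated averaging over intervals of
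summable lengths.
\end{remark}

\section{A Conservation Law}
\label{s:law}

We now turn to asymptotic rates and exact constants. Let $p_n\in\cP_n$ for every
$n\geq1$; these polynomials may even come from a different method for each $n$.
Define
\begin{equation}
\boxed{\ M:=\varliminf_{n\to\infty}n\max_{|\zeta|=1}|(1-\zeta)p_n(\zeta)|,\qquad
\delta(\theta):=\varliminf_{n\to\infty}\frac{-\ln|p_n(e^{\ii\theta})|}{n}.\ }
\end{equation}
By \eqref{e:rot}, a worst-case bound $r(x_n)\leq Cd(x_0)/n$ forces $M\leq C$,
while $\delta(\theta)$ is the linear rate on the rotation by $e^{\ii\theta}$.

\begin{theorem}[conservation law]
\label{t:law}
Suppose that $\delta\geq0$ almost everywhere, which is automatic if the iterates
stay bounded for every rotation. Then, with $2/{+\infty}:=0$,
\begin{equation}
\label{e:law}
\frac2M+\frac1\pi\int_0^\pi\frac{\delta(\theta)}{\sin^2(\theta/2)}\,d\theta
\;\leq\;1.
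\end{equation}
\end{theorem}
\begin{proof}
\emph{Case 1:} $M<+\infty$.\\
Fix $C>M$, and set $g_n(z):=n(1-z)p_n(z)$. There is an infinite set $I$ of indices
$n$ with $|g_n|\leq C$ on the unit circle. For $m\geq1$, put
$\delta_m(\theta):=0$ if $|\theta|<1/m$, and
\[
\delta_m(\theta):=\min\Big\{m,\ \inf_{n\geq m}
\max\Big\{0,\frac1n\ln\frac{C}{|g_n(e^{\ii\theta})|}\Big\}\Big\}
\quad\text{if $1/m\leq|\theta|\leq\pi$.}
\]
These functions are even, bounded, and measurable, and they increase to $\delta$
almost everywhere. Fix $m$, and define
\[
B_m:=\frac1\pi\int_0^\pi\frac{\delta_m(\theta)}{\sin^2(\theta/2)}\,d\theta,
\qquad
U(z):=\frac1{2\pi}\int_{-\pi}^\pi\frac{1-|z|^2}{|e^{\ii\theta}-z|^2}\,
\delta_m(\theta)\,d\theta\quad(|z|<1).
\]
Because $\delta_m$ vanishes near $0$, dominated convergence gives
\begin{equation}
\label{e:U}
nU(e^{w/n})\to\tfrac12B_m|\operatorname{Re}w|
\quad\text{whenever $\operatorname{Re}w<0$.}
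\end{equation}
Let $n\in I$ with $n\geq m$. At $e^{\ii\theta}$, both $g_n$ and the reversed
polynomial $z^{n+1}g_n(1/z)$ have modulus at most $Ce^{-n\delta_m(\theta)}$. The
logarithms of their moduli are subharmonic, so both are bounded by $Ce^{-nU(z)}$
for $|z|<1$. For the entire function $G_n(w):=e^{-w/2}g_n(e^{w/n})$, this means
\[
|G_n(w)|\leq
\begin{cases}
C\exp\big(\tfrac12|\operatorname{Re}w|-nU(e^{w/n})\big),
&\text{if $\operatorname{Re}w<0$;}\\[1mm]
C\exp\big((\tfrac12+\tfrac1n)\operatorname{Re}w-nU(e^{-w/n})\big),
&\text{if $\operatorname{Re}w>0$.}
\end{cases}
\]
Since $U\geq0$, the functions $G_n$ are uniformly bounded on compact sets. Also,
$G_n(0)=0$ and $G_n'(0)=-1$. By Montel's theorem and \eqref{e:U}, a subsequence
converges to an entire function $G$ with
\[
G'(0)=-1\quad\text{and}\quad(\forall w\in\CC)\quad
|G(w)|\leq C\exp\big(\tfrac12(1-B_m)|\operatorname{Re}w|\big).
\]
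As $G$ is not constant, Liouville's theorem shows that $B_m<1$. Bernstein's
inequality \cite[Theorem~11.1.2]{Boas} states that an entire function of
exponential type at most $\sigma$ that is bounded by $C$ on $\RR$ has derivative
bounded by $\sigma C$ on $\RR$. Applied to $t\mapsto G(\ii t)$, it gives
$1\leq C(1-B_m)/2$, i.e., $2/C+B_m\leq1$. Let $m\to\infty$, and then let
$C\downarrow M$.

\emph{Case 2:} $M=+\infty$.\\
Set $A_n:=\max_{|\zeta|=1}|p_n(\zeta)|\geq1$. We claim that $\ln A_n=o(n)$. Let
$R>1$ and $0<\eta\leq(R-1)/(2R+2)$. Since $\delta\geq0$ almost everywhere, the
subset of the unit circle on which $|p_n|>e^{\eta n}$ has normalized length at
most $\eta$ for all large $n$. On $|z|=1/R$, the Poisson kernel is at most
$(R+1)/(R-1)$. Estimating $\ln|z^np_n(1/z)|$ there by its Poisson integral, and
using the maximum principle, we get
\[
\ln A_n\leq\max_{|z|=R}\ln|p_n(z)|\leq n\ln R+\eta n+\tfrac12\ln A_n.
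\]
Letting $n\to\infty$ and then $R\downarrow1$ proves the claim.

The functions $-\ln|p_n|/n$ are thus uniformly bounded below on the circle. Apply
Lemma~\ref{l:log} to the polynomials from \eqref{e:P}, divide by $n$, and use
Fatou's lemma. Since $\delta\geq0$, we may then replace $s-a$ by $s$. With
$s=\sin^2(\theta/2)$, this yields
\[
\frac2\pi\int_{2\arcsin\sqrt a}^{\pi}\frac{\delta(\theta)}{\sin^2(\theta/2)}\,
d\theta=\frac1\pi\int_a^1\frac{2\delta(\theta)}{s^{3/2}\sqrt{1-s}}\,ds
\leq\psi(a).
\]
As $a\downarrow0$ we have $\psi(a)\to2$, and \eqref{e:law} follows.
\end{proof}

\begin{example}[every split of the budget occurs]
\label{ex:sharp}
Let $t\in[0,1]$. Take $\lfloor tn\rfloor$ steps of $x\mapsto(x+Tx)/2$, and call
the result $y_0$. Then take $m:=n-\lfloor tn\rfloor$ steps of Halpern's iteration
$y_{k+1}=(y_0+(k+1)Ty_k)/(k+2)$. The corresponding polynomial is
\[
p_n(z)=\Big(\frac{1+z}2\Big)^{\lfloor tn\rfloor}\,\frac{1+z+\cdots+z^m}{m+1}.
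\]
Hence $2/M\geq1-t$ and $\delta(\theta)\geq-t\ln\cos(\theta/2)$. Integration by
parts gives $\int_0^\pi-\ln\cos(\theta/2)/\sin^2(\theta/2)\,d\theta=\pi$.
Therefore equality holds in \eqref{e:law}, and the two terms are $1-t$ and $t$. By
Lieder's bound $r(y_m)\leq2d(y_0)/(m+1)$ \cite{Lieder}, the asymptotic constant
$M$ is valid for all nonlinear $T$ on Hilbert space as well.
\end{example}

\begin{remark}[consequences]
Inequality \eqref{e:law} is an analogue of Bode's integral constraints for
feedback systems \cite{Bode}. Without the integral, it reduces to $M\geq2$, in
agreement with the lower bound of Park and Ryu \cite{PR}. With the integral, it
says the following.
\begin{enumerate}
\item A prescribed method with the optimal constant $M=2$ converges linearly for
almost no rotation.
\item A prescribed method whose linear rate is at least that of
$x\mapsto(x+Tx)/2$ on every rotation has no worst-case $O(1/n)$ bound.
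\item For every $c>0$, the set of $\theta\in\left]0,\pi\right]$ with
$\delta(\theta)\geq c\theta$ has measure at most $\pi/(4c)$ with respect to
$d\theta/\theta$. So the loss in Theorem~\ref{t:test} occurs for most slow
rotations, and allowing constants that depend on $T$ in front of the exponential
does not remove it.
\end{enumerate}
\end{remark}

\begin{remark}[the \BN\ iteration without restarts]
\label{r:BNslow}
Let $\alpha>2$, and let $p_n$ be the polynomials of \eqref{e:BN} with $x_1=x_0$,
indexed by degree. By \cite[Remark~4.3 and Theorem~4.4]{BG}, their coefficients
are positive and sum to $1$, and $p_n(0)=\prod_{m=1}^n(2m+\alpha)/(2m+2\alpha)$.
Thus $-\ln|p_n|\geq0$ on the unit circle. By Jensen's formula, its mean is at most
$-\ln p_n(0)=o(n)$. Fatou's lemma now gives $\delta=0$ almost everywhere. Hence no
choice of $\alpha$ can replace the restarts in Theorem~\ref{t:test}.
\end{remark}

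\section{Beyond Fixed Point Problems}
\label{s:beyond}

In this last section, $X$ is a Hilbert space, and $f\colon X\to\RR$ is convex, has
a $1$-Lipschitz gradient, and attains its minimum. We write $\Phi:=f-\min f$, and
$d$ now denotes the distance to the set of minimizers. We call $f$
\emph{$\kappa$-conditioned} if $d^2\leq2\kappa\Phi$; this holds when $f$ is
$(1/\kappa)$-strongly convex. In a \emph{prescribed gradient method}, each query
point is $x_0$ plus a fixed linear combination of the earlier gradients, and $x_n$
is $x_0$ plus a fixed linear combination of the first $n$ gradients.

\begin{fact}[FISTA]
\label{f:FISTA}
{\rm\cite[Lemma~2.3 and Theorem~4.4]{BT}}
There are numbers $\beta_j\in[0,1]$, independent of $f$ and with $\beta_0=0$, such
that the iteration $y_j:=x_j+\beta_j(x_j-x_{j-1})$, $x_{j+1}:=y_j-\nabla f(y_j)$
satisfies $\Phi(x_j)\leq2d(x_0)^2/(j+1)^2$ for $j\geq1$, and
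\begin{equation}
\label{e:descent}
(\forall j\in\NN)(\forall u\in X)\quad
f(x_{j+1})+\tfrac12\|x_{j+1}-u\|^2\leq f(u)+\tfrac12\|y_j-u\|^2.
\end{equation}
\end{fact}

\begin{theorem}[acceleration without the condition number]
\label{t:convex}\
\begin{enumerate}
\item\label{c:1} Let $\kappa_1\geq\cdots\geq\kappa_m\geq4$. Let $N$ be the least
$n$ for which a single prescribed gradient method achieves
$\Phi(x_n)\leq e^{-i}\Phi(x_0)$ for all $i\leq m$, all $\kappa_i$-conditioned $f$,
and all $x_0$. Then
\[
\tfrac18\sum_{i=1}^m\sqrt{\kappa_i}\;\leq\;N\;\leq\;4\sum_{i=1}^m\sqrt{\kappa_i}.
\]
\item\label{c:2} Let $h$ satisfy \eqref{e:h}, and let $H$ be any one of
$h(\kappa)$, $h(L)$, and $h(\min\{\kappa,L\})$. Then
$\int_1^\infty dt/(th(t))<+\infty$ if and only if there are a prescribed gradient
method and a constant $K$ such that
\[
n\geq K\sqrt\kappa\,L\,H\quad\Rightarrow\quad\Phi(x_n)\leq e^{-L}\Phi(x_0)
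\]
for all $\kappa\geq1$, all $L\in\{1,2,\ldots\}$, all $\kappa$-conditioned $f$, and
all $x_0$. The method can be chosen so that also $\Phi(x_n)=O(d(x_0)^2/n^2)$ for
every $f$.
\end{enumerate}
\end{theorem}
\begin{proof}
Taking $u=x_j$ in \eqref{e:descent} shows that $f(x_j)+\frac12\|x_j-x_{j-1}\|^2$
decreases, where $x_{-1}:=x_0$. Hence $\Phi(x_j)\leq\Phi(x_0)$ for all $j$. For
$\sigma\geq1$, let a block with parameter $\sigma$ now consist of
$\lfloor4\sigma\rfloor$ steps of FISTA. By Fact~\ref{f:FISTA}, it maps $x$ to a
point $x^+$ with
\begin{equation}
\label{e:gain2}
\Phi(x^+)\leq\min\Big\{\Phi(x),\frac{d(x)^2}{8\sigma^2}\Big\}.
\end{equation}
If $f$ is $\kappa$-conditioned and $\sigma\geq\sqrt\kappa$, then
$\Phi(x^+)\leq\Phi(x)/4\leq\Phi(x)/e$.

\ref{c:1}: For the upper bound, run the blocks with parameters
$\sqrt{\kappa_1},\ldots,\sqrt{\kappa_m}$; at least $i$ of these parameters are at
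least $\sqrt{\kappa_i}$. For the lower bound, take $X=\RR$ and $f(x)=sx^2/2$ with
$0<s\leq1$. Then $x_n=P(s)x_0$, where $\deg P\leq n$ and $P(0)=1$. The guarantee
forces $P^2\leq e^{-i}$ on $[1/\kappa_i,1]$. Proposition~\ref{p:add}, applied to
$P^4$ and the numbers $\sqrt{\kappa_i}/2$, gives
$4n\geq\frac12\sum_i\sqrt{\kappa_i}$.

\ref{c:2}: Suppose that the method exists, and write $\kappa=4\sigma^2$. In the
last two parts of the proof of Theorem~\ref{t:test}, replace
Corollary~\ref{c:add} by the inequality $\sum_i\sigma_i\leq4n$ just obtained. If
$H=h(L)$, this gives $S_1<+\infty$. If $H\leq h(\kappa)$, it gives
$\sum_j1/h(4^{j+1})<+\infty$. In both cases the integral is finite.

Conversely, suppose that the integral is finite, and run the epochs (a)--(c) with
FISTA blocks. The proof of Theorem~\ref{t:test}, with $\sqrt\kappa$ in place of
$\kappa$, gives $\Phi(x_n)\leq e^{-L}\Phi(x_0)$ for
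$n\geq4\Lambda\sqrt\kappa\,L\,h(\min\{\sqrt\kappa,L\})$. This implies the claim
for each choice of $H$.

It remains to obtain the $O(1/n^2)$ bound. We check that a block does not increase
the distance to a minimizer $\bar x$. The coefficients in \cite{BT} are
$\beta_j=(t_j-1)/t_{j+1}$ for $j\geq1$, where $t_1=1$ and $t_j\geq1$. The energy
estimate \cite[Lemma~4.1 and proof of Theorem~4.4]{BT} shows that the points
$z_j:=t_jx_j-(t_j-1)x_{j-1}$ satisfy $\|z_j-\bar x\|\leq\|x_0-\bar x\|$. Since
$x_j$ is a convex combination of $z_j$ and $x_{j-1}$, the same bound holds for
$x_j$. Applying \eqref{e:gain2} to block (c), we conclude that
$\Phi(x_n)\leq d(x_0)^2/(8\cdot4^k)$ for $n\geq n_k$. Now use \eqref{e:nk}.
\end{proof}

\begin{remark}[connections to earlier work]
For the usual momentum schedules, which do not use $\kappa$, linear rates with an
exponent of order $1/\kappa$ are proved in \cite{LSY,ZY}. Arjevani and Shamir
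\cite{AS} state a lower bound of order $\kappa L$, up to logarithmic factors, for
oblivious methods that are not given the strong convexity parameter. For
prescribed methods as defined here, no such bound holds. By
Theorem~\ref{t:convex}, $O(\sqrt\kappa(1+\ln\kappa)^2L)$ steps suffice, whereas
$O(\sqrt\kappa(1+\ln\kappa)L)$ steps do not. The closest earlier upper bound that
we know is the one of Fercoq and Qu discussed in Remark~\ref{r:Luby}.
\end{remark}

\begin{remark}[future work]
We leave two questions open. First, the constants in Theorem~\ref{t:pr} have not
been optimized, and we do not know the exact analogue of \eqref{e:law} for
nonlinear operators with an error bound. Second, the lower bound in
Theorem~\ref{t:ad} uses the $\ell^1$ norm, and we have not proved it for general
$\varphi$ in Hilbert space. The separation between prescribed and adaptive methods
does not depend on that bound, and it occurs already in the Euclidean plane.
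\end{remark}

\end{document}
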